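\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Tight Bounds for Multistage Online Maxmin Allocation \\ with Lookahead on the Restriction Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multistage online maxmin allocation, indivisible entities are distributed among players at every time step, subject to restriction lists. An algorithm earns the smallest total value received by a player, plus a stability reward for each entity that stays with its player. Cheng gave an algorithm that sees both the lists and the values $w$ steps ahead. The competitive ratio proved for it is below $(3-\sqrt5)/2 \approx 0.382$ for every $w$, even if single-shot instances are solved exactly.

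We determine what can be achieved when only the lists are seen $w \geq 1$ steps ahead. With no limit on the running time or on the numbers of players and entities, the optimal deterministic competitive ratio is exactly $1-c_w$, where $c_w$ is the positive root of $c+c^2+\cdots+c^{w+1}=1$. This ratio is already $(3-\sqrt5)/2$ for $w=1$, and it tends to $1/2$. Our algorithm and our lower bound match along the whole tradeoff between value and stability. If the values are also seen $d \leq w$ steps ahead, the optimal randomized ratio against an oblivious adversary is $\min\{\frac{w}{w+1},\frac{d+1}{d+2}\}$, and deterministic algorithms do strictly worse whenever $d<w$. If the lists never change, the optimal deterministic and randomized ratios are both $\frac{d+1}{d+2}$.
\end{abstract}

\section{Introduction}

The \emph{maxmin allocation} or \emph{Santa Claus} problem asks for a distribution of a set $E$ of $m$ indivisible entities among a set $P$ of $n$ players that makes the poorest player as rich as possible. It is NP-hard~\cite{BD05}, and its approximability has been studied extensively; see, for example,~\cite{BS06,CCK09}.

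Bampis, Escoffier, and Mladenovic~\cite{BEM18} introduced a multistage version. At each time step $t=1,\ldots,\tau$, an entity $e$ may go only to a player in its \emph{restriction list} $L_t(e)$, and it is worth $v_t(e,p)\geq 0$ to player $p$. The objective has two parts. The first part, $\nu$, adds up the value received by the poorest player at each time step. The second part, $\lambda$, pays a fixed reward $\Delta$ whenever an entity stays with its player from one step to the next. Given a $\rho$-approximation algorithm for the single-shot problem, they obtained the competitive ratio $\frac{\rho}{\rho+1}$ when all lists equal $P$. For changing lists, they showed that no positive ratio is possible without lookahead, and that one step of lookahead gives a ratio of about $\frac{\rho}{4\rho+2}$.

Cheng~\cite{C21} improved this ratio and allowed any lookahead $w\geq1$. His algorithm has a parameter $c$ and earns at least
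\begin{equation}
\frac{wc^2}{w+1}\cdot\lambda(O)+(1-c)\rho\cdot\nu(O), \label{eq:cheng}
\end{equation}
where $O$ is an optimal offline solution. For $\rho=1$, balancing the coefficients gives the ratio $2-\sqrt3$ when $w=1$, and a ratio that approaches $(3-\sqrt5)/2$ from below as $w$ grows.

If running time is ignored, results on more general problems also apply. For multistage subset maximization with intersection bonus, the optimal deterministic ratio with one step of lookahead is $1/4$~\cite{BEST19}. For the benefit task systems of Jayram et al.~\cite{JKKSS01}, the ratio tends to $1$ as the lookahead grows.

In all of these works, the lookahead reveals future instances in full. However, an instance contains two different kinds of information. The lists often come from a calendar, such as the maintenance windows of servers or the leave of workers. The values depend on demand, which may be unknown until the day itself. Moreover, it is the changing lists that make lookahead necessary in~\cite{BEM18}. We therefore separate the two. An algorithm with \emph{$(w,d)$-lookahead}, where $0\leq d\leq w$, sees the lists $w$ steps ahead and the values $d$ steps ahead. The model of~\cite{C21} is the case $d=w$.

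Our main result solves the case $d=0$ for every $w\geq1$. For every $c\in(0,1]$, we give a deterministic algorithm that earns at least
\begin{equation}
\frac{c+c^2+\cdots+c^w}{1+c+c^2+\cdots+c^w}\cdot\lambda(O)+(1-c)\cdot\nu(O), \label{eq:ours}
\end{equation}
and we prove that no deterministic algorithm with $(w,0)$-lookahead can increase the first coefficient while keeping the second (Theorems~\ref{thm:alg} and~\ref{thm:main}). The optimal competitive ratio is therefore $1-c_w$, where $c_w$ is the positive root of $c+c^2+\cdots+c^{w+1}=1$. Thus $1/c_1$ is the golden ratio, $1/c_2$ is the tribonacci constant, and so on.

\begin{center}
\begin{tabular}{l|ccccc}
$w$ & 1 & 2 & 3 & 4 & $\to\infty$ \\ \hline
ratio in~\cite{C21} for $\rho=1$, with $d=w$ & 0.268 & 0.314 & 0.333 & 0.344 & 0.382 \\
optimal deterministic ratio with $d=0$ & 0.382 & 0.456 & 0.481 & 0.491 & 0.5
\end{tabular}
\end{center}

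In particular, one step of lookahead on the lists alone beats the ratio of~\cite{C21} for every $w$. Our algorithm solves an NP-hard single-shot problem exactly at each step, so it should be compared with the case $\rho=1$. It runs in polynomial time if the positive values within each time step are all equal, and our deterministic lower bound uses only such inputs.

We also obtain bounds for every $d\leq w$. The optimal randomized ratio is $\min\{\frac{w}{w+1},\frac{d+1}{d+2}\}$, and the optimal deterministic ratio is strictly smaller when $d<w$ (Theorem~\ref{thm:rand}). If the lists never change, both optimal ratios are $\frac{d+1}{d+2}$ (Theorem~\ref{thm:fixed}). For $d=0$, this shows that the ratio $\frac{\rho}{\rho+1}$ of~\cite{BEM18} is optimal at $\rho=1$. Finally, no algorithm can beat $1/2$, for any $w$, if it uses future values only through the optimal single-shot objective values. Cheng's algorithm with an exact single-shot solver is of this kind.

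\section{Notation}

We assume that $\Delta>0$ and scale the values so that $\Delta=1$. The instance $I_t$ consists of $L_t(\cdot)$ and $v_t(\cdot,\cdot)$, where $v_t(e,p)=0$ if $p\notin L_t(e)$. As in~\cite{C21}, the instances after time $\tau$ are empty, that is, their lists are empty and their values are zero. We use the same convention for $t\leq0$.

An allocation $C_t$ for $I_t$ specifies $C_t[e]\in L_t(e)\cup\{\bot\}$ for every entity $e$, where $\bot$ means that $e$ is unassigned. We write $C_{a:b}$ for the sequence $C_a,\ldots,C_b$, and $C$ for $C_{1:\tau}$. Let $\delta(x,y)=1$ if $x=y\neq\bot$, and let $\delta(x,y)=0$ otherwise. Define
\begin{align*}
\nu(C_t)&=\min_{p\in P}\sum_{e:\,C_t[e]=p}v_t(e,p), & \nu(C)&=\sum_{t=1}^{\tau}\nu(C_t),\\
\lambda(C[e])&=\sum_{t=2}^{\tau}\delta(C_{t-1}[e],C_t[e]), & \lambda(C)&=\sum_{e\in E}\lambda(C[e]).
\end{align*}
The objective is $F(C)=\lambda(C)+\nu(C)$. A \emph{stay} of $e$ is a maximal time interval in which $e$ is assigned to one player. A stay of $\ell$ time steps contributes $\ell-1$ to $\lambda(C[e])$.

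An algorithm with $(w,d)$-lookahead knows $P$ and $E$. It chooses $A_t$ knowing the lists up to time $t+w$ and the values up to time $t+d$. For $\alpha,\beta\in[0,1]$, it has the \emph{guarantee} $(\alpha,\beta)$ if
\[
F(A)\geq\alpha\cdot\lambda(O)+\beta\cdot\nu(O)
\]
for every input and every optimal offline solution $O$. The guarantee $(r,r)$ is the same as the competitive ratio $r$. For a randomized algorithm, the input is fixed in advance and $F(A)$ is replaced by its expectation. An \emph{optimal} ratio is the supremum over all algorithms, whatever their running time, on inputs with arbitrary $n$, $m$, and $\tau$. Our lower bounds hold even if $\tau$ is announced at the start.

For $c\in(0,1]$, define
\[
\theta_{w,d}(c)=1-\Bigl(\,\sum_{i=0}^{w}c^{\lfloor i/(d+1)\rfloor}\Bigr)^{-1}.
\]
The first coefficient in~\eqref{eq:ours} is $\theta_{w,0}(c)$.

\section{Allocation with lookahead on the lists}

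In this section and the next, we fix $w\geq1$, $d=0$, and $c\in(0,1]$. Let $g(j)=c+c^2+\cdots+c^j$, with $g(0)=0$, and let $\theta=\theta_{w,0}(c)=g(w)/(1+g(w))$. We will use the identities
\begin{equation}
(1-\theta)\,g(w)=\theta, \qquad\quad (1-c)\,g(w)=(1-c^{w+1})\,\theta. \label{eq:id}
\end{equation}

\subsection{Overview}

We give each possible assignment of an entity a score that estimates its future stability rewards. The algorithm maximizes its immediate gain plus the total score. Adding an incentive for future stability to the current objective is an idea used in~\cite{BEST19}, and discounting the future geometrically is an idea used in~\cite{JKKSS01}.

The analysis compares the chosen allocation with two others. One copies the offline solution and has weight $1-c$. The other ignores the values and has weight $c$. If the score were just the best discounted reward within the lookahead window, this comparison would give the coefficient $(1-c)g(w)$ for $\lambda(O)$. By~\eqref{eq:id}, this is short of $\theta$ by $c^{w+1}\theta$.

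To recover the difference, observe that an entity that is going to move at time $t+j$ can choose its next player at that time, when $j$ more lists are known. We give a credit for this option. The option is useful only if a suitable player survives beyond the window. We therefore grant the credit only if the move lies in the last interval of a greedy partition of time. The credit can then be lost only when this interval ends, and the offline solution misses a stability reward for every such end.

\subsection{Breaks and plans}

Fix an entity $e$. The following partition of time comes from the greedy algorithm of~\cite{BEM18} for maximizing stability. Every $t\leq1$ is a \emph{break}. Let $z(t)$ denote the largest break that is at most $t$. A time step $t\geq2$ is a break if and only if
\[
\bigcap_{i=z(t-1)}^{t}L_i(e)=\emptyset.
\]
Let $s_t(e)=0$ if $t$ is a break, and let $s_t(e)=1$ otherwise. Note that $s_t(e)=0$ for $t\notin[2,\tau]$.

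\begin{lemma}
\label{lem:greedy}
The following hold for every entity $e$.
\begin{enumerate}[(i)]
\item If $t$ is not a break, then $z(t)=z(t-1)$, and some player belongs to $L_i(e)$ for all $i\in[z(t),t]$.
\item Every sequence of allocations $C$ satisfies $\lambda(C[e])\leq\sum_{t=2}^{\tau}s_t(e)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~(i) is immediate from the definition. For~(ii), let $a<b$ be consecutive breaks in $[1,\tau+1]$. No player belongs to all of $L_a(e),\ldots,L_b(e)$. Hence
\[
\sum_{t=a+1}^{b}\delta(C_{t-1}[e],C_t[e])\leq b-a-1=\sum_{t=a+1}^{b}s_t(e).
\]
Both $1$ and $\tau+1$ are breaks, so summing over all such pairs proves~(ii).
\end{proof}

A \emph{plan} for $e$ at time $t$ consists of a sequence $a_0,\ldots,a_w$ with $a_i\in L_{t+i}(e)\cup\{\bot\}$ and an integer \emph{release point} $j\in[0,w]$ such that
\[
j=0\qquad\text{or}\qquad t+j\geq z(t+w).
\]
The release points $0$ and $w$ are always allowed. The \emph{score} of the plan is
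\begin{equation}
\sum_{1\leq i\leq w,\ i\neq j}c^i\,\delta(a_{i-1},a_i)\;+\;c^w(1-\theta)\,g(j). \label{eq:score}
\end{equation}
We call the last term the \emph{credit}. A plan with $j\geq1$ gives up the reward at time $t+j$ in exchange for it. The credit increases with $j$. It is $0$ for $j=0$, and by~\eqref{eq:id} it is $c^w\theta$ for $j=w$.

For $x\in L_t(e)\cup\{\bot\}$, let $\phi_t(e,x)$ be the largest score of a plan for $e$ at time $t$ with $a_0=x$. This number depends only on the lists up to time $t+w$.

\subsection{Online algorithm}

Algorithm~\ref{alg:main} shows our algorithm, ListMaxmin. At time $t$, it reads no values other than $v_t(\cdot,\cdot)$.

\begin{algorithm}[ht]
\caption{ListMaxmin}
\label{alg:main}
\begin{algorithmic}[1]
\STATE{$A_0\leftarrow$ the empty allocation}
\FOR{$t=1$ to $\tau$}
\FOR{every entity $e$ and every $x\in L_t(e)\cup\{\bot\}$}
\STATE{$\pi_t(e,x)\leftarrow\delta(A_{t-1}[e],x)+\phi_t(e,x)$}
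\ENDFOR
\STATE{$A_t\leftarrow$ an allocation $X$ for $I_t$ that maximizes $\nu(X)+\sum_{e\in E}\pi_t(e,X[e])$} \label{code:max}
\STATE{output $A_t$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a fixed entity and release point, a backward dynamic program maximizes~\eqref{eq:score} for all choices of $a_0$ in $O(wn)$ arithmetic operations. All the numbers $\pi_t(e,x)$ can thus be found in $O(w^2mn)$ operations.

Line~\ref{code:max} is a single-shot maxmin problem with an additive bonus. For rational $c$ and rational values, its decision version is in NP. Since the single-shot maxmin problem is NP-hard, line~\ref{code:max} can be carried out with polynomially many calls to an exact single-shot algorithm on auxiliary instances.

If all positive values in $I_t$ are equal, line~\ref{code:max} takes polynomial time. For each $k\in[0,m]$, a minimum cost flow computation finds the largest bonus among the allocations, if any, that give every player at least $k$ entities of positive value. The best of these allocations is a maximizer.

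\section{Analysis}

We first show that a plan can be carried forward by one step, whatever list is revealed next.

\begin{lemma}
\label{lem:forward}
For every entity $e$, every integer $t$, and every $x\in L_{t-1}(e)\cup\{\bot\}$, there exists $y\in L_t(e)\cup\{\bot\}$ such that
\[
c\,\bigl(\delta(x,y)+\phi_t(e,y)\bigr)\;\geq\;\phi_{t-1}(e,x)+c^w\theta\,\bigl(s_{t+w}(e)-(1-c)\bigr).
\]
\end{lemma}
\begin{proof}
Take a plan at time $t-1$ with score $\phi_{t-1}(e,x)$. Let its sequence be $a_0=x,a_1,\ldots,a_w$, and let its release point be $j$.

Case~1: $t+w$ is not a break and $j\geq1$. By Lemma~\ref{lem:greedy}(i), we have $t-1+j\geq z(t-1+w)=z(t+w)$, and some player $p$ belongs to $L_i(e)$ for all $i\in[t-1+j,t+w]$. Replacing $a_j,\ldots,a_w$ by $p$ does not decrease any term of~\eqref{eq:score}, so we may assume that $a_j=\cdots=a_w=p$. Set $a_{w+1}=p$ and $y=a_1$. The sequence $a_1,\ldots,a_{w+1}$ with release point $j-1$ is a plan at time $t$, because $t+(j-1)\geq z(t+w)$. Since $c\,g(j-1)=g(j)-c$, we get
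\begin{align*}
c\,\bigl(\delta(x,y)+\phi_t(e,y)\bigr)
&\geq\sum_{1\leq i\leq w+1,\ i\neq j}c^i\,\delta(a_{i-1},a_i)+c^{w+1}(1-\theta)\,g(j-1)\\
&=\phi_{t-1}(e,x)+c^{w+1}-c^{w+1}(1-\theta)\\
&=\phi_{t-1}(e,x)+c^{w+1}\theta.
\end{align*}
This is the claim, as $s_{t+w}(e)=1$.

Case~2: $t+w$ is a break or $j=0$. Set $a_{w+1}=\bot$ and $y=a_1$. The sequence $a_1,\ldots,a_{w+1}$ with release point $w$ is a plan at time $t$, and its credit is $c^w\theta$. Therefore,
\begin{align*}
c\,\bigl(\delta(x,y)+\phi_t(e,y)\bigr)
&\geq\sum_{i=1}^{w}c^i\,\delta(a_{i-1},a_i)+c^{w+1}\theta\\
&\geq\phi_{t-1}(e,x)-c^w(1-\theta)\,g(j)+c^{w+1}\theta.
\end{align*}
If $j=0$, the subtracted credit is zero, and the claim holds for either value of $s_{t+w}(e)$. Otherwise $s_{t+w}(e)=0$, and the claim holds because the subtracted credit is at most $c^w\theta$.
\end{proof}

The last term in Lemma~\ref{lem:forward} can be negative at a break. The next lemma pays for these losses with the credits of an offline solution.

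\begin{lemma}
\label{lem:offline}
For every sequence of allocations $O$ and every entity $e$,
\[
\sum_{t=1-w}^{\tau}\Bigl[(1-c)\,\phi_t(e,O_t[e])+c^w\theta\,\bigl(s_{t+w}(e)-(1-c)\bigr)\Bigr]\;\geq\;\theta\cdot\lambda(O[e]).
\]
\end{lemma}
\begin{proof}
Let $o_t=\delta(O_{t-1}[e],O_t[e])$, which is zero for $t\notin[2,\tau]$. Consider the plan at time $t$ with sequence $O_t[e],\ldots,O_{t+w}[e]$. Give it release point $0$ if $o_{t+w}=1$, and release point $w$ if $o_{t+w}=0$. Its score shows that
\[
\phi_t(e,O_t[e])\geq\sum_{i=1}^{w}c^i\,o_{t+i}+c^w\theta\,(1-o_{t+w}).
\]
So the summand for $t$ in the lemma is at least
\[
(1-c)\sum_{i=1}^{w}c^i\,o_{t+i}+c^w\theta\,\bigl(s_{t+w}(e)-(1-c)\,o_{t+w}\bigr).
\]
For each $i\in[1,w]$, the index $t+i$ runs over all of $[2,\tau]$ as $t$ runs over $[1-w,\tau]$. Hence $\sum_t o_{t+i}=\lambda(O[e])$, and $\sum_t s_{t+w}(e)\geq\lambda(O[e])$ by Lemma~\ref{lem:greedy}(ii). The whole sum is thus at least $\bigl((1-c)g(w)+c^{w+1}\theta\bigr)\,\lambda(O[e])$. By~\eqref{eq:id}, this equals $\theta\cdot\lambda(O[e])$.
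\end{proof}

\begin{theorem}
\label{thm:alg}
For every $w\geq1$ and $c\in(0,1]$, \emph{ListMaxmin} is a deterministic algorithm with $(w,0)$-lookahead that has the guarantee $(\theta_{w,0}(c),\,1-c)$.
\end{theorem}
\begin{proof}
For an allocation $X$ for $I_t$, define
\[
\Phi_t(X)=\sum_{e\in E}\phi_t(e,X[e]),\qquad
Z_t(X)=\nu(X)+\sum_{e\in E}\delta(A_{t-1}[e],X[e])+\Phi_t(X).
\]
The allocation $A_t$ maximizes $Z_t$. This also holds for $t\leq0$, when the empty allocation is the only one.

Let $O$ be an optimal offline solution. Let $Y_t$ be the allocation obtained by applying Lemma~\ref{lem:forward} to every entity $e$ with $x=A_{t-1}[e]$. Since $\nu$ and $\delta$ are non-negative,
\begin{align*}
Z_t(A_t)&\geq(1-c)\,Z_t(O_t)+c\,Z_t(Y_t)\\
&\geq(1-c)\,\nu(O_t)+(1-c)\,\Phi_t(O_t)+\Phi_{t-1}(A_{t-1})+\sum_{e\in E}c^w\theta\,\bigl(s_{t+w}(e)-(1-c)\bigr).
\end{align*}
Subtract $\Phi_{t-1}(A_{t-1})$ and sum over $t\in[1-w,\tau]$. By Lemma~\ref{lem:offline},
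\[
F(A)+\Phi_\tau(A_\tau)-\Phi_{-w}(A_{-w})\geq(1-c)\,\nu(O)+\theta\cdot\lambda(O).
\]
At the times $t=-w$ and $t=\tau$, the instances $I_{t+1},\ldots,I_{t+w}$ are empty, so the best score of every entity is the credit $c^w\theta$. Therefore $\Phi_\tau(A_\tau)=\Phi_{-w}(A_{-w})$, and the theorem follows.
\end{proof}

To compare this guarantee with~\eqref{eq:cheng}, note that $1+c+\cdots+c^{w-1}\geq\frac{w}{w+1}(1+c+\cdots+c^w)$. Hence $\theta_{w,0}(c)\geq\frac{wc}{w+1}$, and the coefficient of $\lambda(O)$ improves by a factor of at least $1/c$.

\section{A matching lower bound}

We prove the lower bound for all $0\leq d\leq w$. The adversary withdraws each player that the algorithm uses, as early as the lookahead permits. This device appears in~\cite[Theorem~9]{BEST19}. Our adversary also offers a sequence of prizes that the algorithm can collect only by leaving its player. The prizes are chosen so that it cannot beat the bound by leaving at any time.

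Fix $c\in(0,1]$. In this section, $k=d+1$ and $\theta=\theta_{w,d}(c)$. Define
\[
h(y)=\sum_{i=0}^{y-1}c^{\lfloor i/k\rfloor},\qquad\quad b_j=(1-\theta)\,h(w+1-jk)\quad\text{for } j\geq0,
\]
where $h(y)=0$ for $y\leq0$. Then $b_0=1$ and $b_j\geq0$. The numbers $b_1,b_2,\ldots$ are the prizes.

\begin{lemma}
\label{lem:prize}
Let $\ell\in[1,w+1]$ and $J=\lceil\ell/k\rceil$. Then
\[
\ell-1+c\,b_J\;\leq\;\theta\ell+(1-c)\sum_{j=1}^{J-1}b_j.
\]
\end{lemma}
\begin{proof}
For $y\geq1$, we have $h(y)-c\,h(y-k)=\min\{k,y\}$. For $j\in[1,J]$, the number $w+1-(j-1)k$ is positive, so
\[
b_{j-1}-c\,b_j=(1-\theta)\min\{k,\;w+1-(j-1)k\}.
\]
Summing over $j\in[1,J]$ gives
\[
1+(1-c)\sum_{j=1}^{J-1}b_j-c\,b_J=(1-\theta)\min\{Jk,\;w+1\}\geq(1-\theta)\,\ell,
\]
which rearranges to the claim.
\end{proof}

\begin{lemma}
\label{lem:adversary}
For every deterministic algorithm with $(w,d)$-lookahead and every $\tau\geq2$, there is an input with $\tau+1$ players, $2\tau+1$ entities, and an optimal offline solution $O$ such that $\lambda(O)=\tau-1$ and
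\[
F(A)\leq\theta\cdot\lambda(O)+(1-c)\cdot\nu(O)+\theta.
\]
Within each time step of this input, all positive values are equal.
\end{lemma}
\begin{proof}
There is one \emph{main} entity $e^*$, and there are two groups of $\tau$ \emph{fillers}. One group is active at odd times and the other at even times. An active filler has the list $P$ and an inactive filler has the empty list, so fillers never earn a stability reward.

Write $x_t=A_t[e^*]$. For $t\in[1,\tau]$, define
\[
L_t(e^*)=P\setminus\{x_i:1\leq i\leq t-w-1\},\qquad K_t=P\setminus\{x_i:1\leq i\leq t-k\}.
\]
Since $k\leq w+1$, we have $K_t\subseteq L_t(e^*)$. If time $t-k$ lies in a stay of $e^*$ that began at time $t-jk$ for an integer $j\geq1$, set $V_t=b_j$ and say that this stay \emph{owns} $V_t$. Otherwise, set $V_t=0$. At time $t$, every active filler is worth $V_t$ to every player. The entity $e^*$ is worth $V_t$ to the players in $K_t$ and zero to the others.

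The lists at time $t+w$ and the values at time $t+d$ depend only on $x_1,\ldots,x_{t-1}$. They are therefore determined by the time the algorithm must see them. As the algorithm is deterministic, this defines one fixed input.

At each time step, the number of assignable entities equals the number of players. Hence $\nu(X)\in\{0,V_t\}$ for every allocation $X$ for $I_t$, and $\nu(X)=0$ if $X[e^*]\notin K_t$. Some player $p^*$ is not among $x_1,\ldots,x_\tau$. Let $O$ always give $e^*$ to $p^*$ and one active filler to every other player. Then $\lambda(O)=\tau-1$ and $\nu(O)=\sum_tV_t$. Both are as large as possible, so $O$ is optimal.

Charge each stability reward of the algorithm to the stay in which it is earned. Charge each positive $\nu(A_t)$ to the stay that owns $V_t$. Consider a stay $[a,a+\ell-1]$. Its player is removed from the list at time $a+w+1$, so $\ell\leq w+1$. Let $J=\lceil\ell/k\rceil$. The stay owns $V_{a+jk}=b_j$ for $j\in[1,J-1]$. It also owns $V_{a+Jk}=b_J$ if $a+Jk\leq\tau$, and it owns nothing else.

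For $j\in[1,J-1]$, time $a+jk$ lies in the stay and $x_a\notin K_{a+jk}$, so $\nu(A_{a+jk})=0$. There are two cases.
\begin{itemize}
\item If $a+Jk\leq\tau$, the stay is charged at most $\ell-1+b_J$. By Lemma~\ref{lem:prize}, this is at most $\theta\ell+(1-c)\sum_{j=1}^{J}b_j$.
\item If $a+Jk>\tau$, the stay is charged $\ell-1$. By Lemma~\ref{lem:prize}, this is at most $\theta\ell+(1-c)\sum_{j=1}^{J-1}b_j$.
\end{itemize}
In both cases, the charge is at most $\theta\ell$ plus $1-c$ times the total of the prizes that the stay owns. The stays are disjoint and each $V_t$ has at most one owner. Hence $F(A)\leq\theta\tau+(1-c)\sum_tV_t$, which is the claim.
\end{proof}

Letting $\tau$ tend to infinity in Lemma~\ref{lem:adversary} gives the following bound.

\begin{theorem}
\label{thm:lower}
Let $0\leq d\leq w$ and $c\in(0,1]$. If a deterministic algorithm with $(w,d)$-lookahead has the guarantee $(\alpha,1-c)$, then $\alpha\leq\theta_{w,d}(c)$. This holds even on inputs whose positive values within each time step are all equal.
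\end{theorem}

For $d=0$, the bound meets Theorem~\ref{thm:alg}.

\begin{theorem}
\label{thm:main}
Let $w\geq1$ and $c\in(0,1]$. A deterministic algorithm with $(w,0)$-lookahead and the guarantee $(\alpha,1-c)$ exists if and only if
\[
\alpha\leq\frac{c+c^2+\cdots+c^w}{1+c+c^2+\cdots+c^w}.
\]
The optimal deterministic competitive ratio with $(w,0)$-lookahead is $1-c_w$, where $c_w$ is the positive root of $c+c^2+\cdots+c^{w+1}=1$.
\end{theorem}
\begin{proof}
The first statement combines Theorems~\ref{thm:alg} and~\ref{thm:lower}. The equation for $c_w$ says that $\theta_{w,0}(c_w)=1-c_w$, so ListMaxmin with $c=c_w$ has the ratio $1-c_w$. A ratio $r>1-c_w$ would imply the guarantee $(r,1-c_w)$, which contradicts Theorem~\ref{thm:lower}.
\end{proof}

Multiplying the equation for $c_w$ by $1-c_w$ gives $2c_w-1=c_w^{w+2}$. The optimal ratio is therefore
\[
1-c_w=\tfrac12-\tfrac12\,c_w^{w+2}.
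\]
Since $c_w\leq c_1=(\sqrt5-1)/2$, it approaches $1/2$ exponentially fast.

\section{Randomization and fixed lists}

The adversary of the previous section reacts to the algorithm. Against randomized algorithms, we use random inputs instead.

\begin{lemma}
\label{lem:rand}
Suppose that a randomized algorithm with $(w,d)$-lookahead has the guarantee $(\alpha,\beta)$. Then
\begin{enumerate}[(i)]
\item $\alpha\leq\frac{w}{w+1}$, and
\item $\alpha+\frac{\beta}{d+1}\leq1$.
\end{enumerate}
Part~(ii) holds even if $L_t(e)=P$ for all $e$ and all $t\in[1,\tau]$, and the algorithm is told the optimal single-shot objective value of every $I_t$ in advance.
\end{lemma}
\begin{proof}
In each part, we give a random input for which $\lambda(O)$ and $\nu(O)$ do not depend on the outcome, and we bound the expectation of $F(A)$. The same bound then holds for some fixed input.

For~(i), take one entity, zero values, and $\tau=w+2$. The first $w+1$ lists are $P$, and the last list consists of one uniformly random player. Then $\lambda(O)=w+1$. The algorithm chooses $A_1$ without seeing the last list, so it earns more than $w$ with probability at most $1/n$. Hence $\alpha(w+1)\leq w+1/n$ for every $n$.

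For~(ii), let $k=d+1$, $N=\tau^2$, $n=N^\tau$, and $M=n\tau$. Let $K_0=P$. For $t\in[1,\tau]$, let $K_t$ be a uniformly random subset of $K_{t-1}$ of size $|K_{t-1}|/N$. There are $n-1$ fillers, each always worth $M$ to every player. There are $M$ main entities. At time $t$, each of them is worth $1/k$ to the players in $K_t$ and zero to the others. All lists are $P$.

Some player receives no filler, so every allocation $X$ for $I_t$ satisfies
\begin{equation}
\nu(X)\leq\tfrac1k\,\bigl|\{e: e\text{ is a main entity and }X[e]\in K_t\}\bigr|. \label{eq:count}
\end{equation}
Let $O$ keep all main entities with the single player in $K_\tau$, and keep one filler with every other player. Then $O$ is optimal, $\lambda(O)\geq M(\tau-1)$, and $\nu(O)=M\tau/k$. The optimal single-shot objective value is always $M/k$, so it reveals nothing about the sets $K_t$.

Charge to each main entity $e$ its stability rewards, plus $1/k$ for every $t$ with $A_t[e]\in K_t$. At time $t$, the algorithm knows only $K_1,\ldots,K_{t+k-1}$. So for $t\leq\tau-k$, the event $A_t[e]\in K_{t+k}$ has probability at most $1/N$. With probability at least $1-1/\tau$, none of these events occurs for $e$. In that case, a stay of $\ell$ steps is charged $1/k$ at most $k$ times, so its total charge is at most $\ell$, and $e$ is charged at most $\tau$. In every case, $e$ is charged at most $2\tau$. Its expected charge is thus at most $\tau+1$.

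The fillers earn at most $n\tau=M$ in stability rewards. By~\eqref{eq:count}, the expectation of $F(A)$ is at most $M(\tau+2)$. Hence $\alpha(\tau-1)+\beta\tau/k\leq\tau+2$ for every $\tau$, which proves~(ii).
\end{proof}

Lemma~\ref{lem:rand}(ii) with $d=0$ also limits the approach of~\cite{C21}. The output of that algorithm at time $t$ depends on later values only through the objective values of the single-shot solutions that it computes. With an exact solver, these are the optimal single-shot objective values. No algorithm that uses future values only through these numbers has a ratio above $1/2$. ListMaxmin comes within $c_w^{w+2}/2$ of this limit without using them.

The matching randomized algorithm restarts periodically with a random phase. This is a standard technique; see~\cite{BEST19,JKKSS01,LGW19}.

\begin{theorem}
\label{thm:rand}
Let $0\leq d\leq w$ and $\alpha,\beta\in[0,1]$. A randomized algorithm with $(w,d)$-lookahead and the guarantee $(\alpha,\beta)$ exists if and only if $\alpha\leq\frac{w}{w+1}$ and $\alpha+\frac{\beta}{d+1}\leq1$. The optimal randomized ratio is $\min\{\frac{w}{w+1},\frac{d+1}{d+2}\}$. If $d<w$, the optimal deterministic ratio is strictly smaller.
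\end{theorem}
\begin{proof}
The conditions are necessary by Lemma~\ref{lem:rand}. For sufficiency, take an integer $\ell\in[d+1,w+1]$, and partition the integers into blocks of length $\ell$ with a uniformly random shift. At the first positive time step of a block, the algorithm knows all lists of the block and the values of its first $d+1$ steps. It treats the remaining values as zero and follows an optimal solution for the block.

Two consecutive time steps lie in the same block with probability $1-1/\ell$. A time step is among the first $d+1$ steps of its block with probability $(d+1)/\ell$. Comparing with $O$ in every block gives the guarantee $(1-\frac1\ell,\frac{d+1}{\ell})$. A random choice between $\ell=d+1$ and $\ell=w+1$ gives every pair on the segment from $(\frac{d}{d+1},1)$ to $(\frac{w}{w+1},\frac{d+1}{w+1})$. Every pair that satisfies the two conditions is dominated by a point of this segment. Setting $\alpha=\beta$ gives the stated ratio.

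Now let $d<w$. Write $H(c)=\sum_{i=0}^{w}c^{\lfloor i/(d+1)\rfloor}$, and let $c\in(0,1)$ solve $c\,H(c)=1$. Then $\theta_{w,d}(c)=1-c$, so by Theorem~\ref{thm:lower} no deterministic ratio exceeds $1-c$. Since $d<w$ and $c<1$, we have $H(c)<w+1$, which gives $1-c<\frac{w}{w+1}$. We also have $H(c)<\frac{d+1}{1-c}$, which gives $1-c<\frac{d+1}{d+2}$.
\end{proof}

When the lists are fixed, randomization does not help. The algorithm in the next proof extends to blocks the choice between staying and reoptimizing that is used for $d=0$ in~\cite{BEM18,BEST19}.

\begin{theorem}
\label{thm:fixed}
Let $0\leq d\leq w$. On inputs with $L_1(e)=\cdots=L_\tau(e)$ for every entity $e$, the optimal deterministic and randomized ratios with $(w,d)$-lookahead are both $\frac{d+1}{d+2}$. The same holds on inputs in which all of these lists equal $P$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:rand}(ii) shows that no larger ratio is possible. For the algorithm, discard the entities with empty lists, and let $m$ count the remaining ones. Assigning an unassigned entity never decreases $F$, so we consider only allocations that assign all $m$ entities.

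Partition $[1,\tau]$ into blocks of length $d+1$, the last of which may be shorter. At the start of a block $[a,b]$, choose $A_{a:b}$ to maximize the gain in the block, including the stability reward from $A_{a-1}$ to $A_a$.

One candidate in every block is to move no entity, so $F(A)\geq m(\tau-1)$. Another candidate is $O_{a:b}$. There are at most $(\tau-1)/(d+1)$ boundaries between blocks, and $O$ earns at most $m$ across each of them. Therefore,
\[
F(O)\leq F(A)+\frac{m(\tau-1)}{d+1}\leq\frac{d+2}{d+1}\,F(A). \qedhere
\]
\end{proof}

\section{Conclusion}

We determined the optimal deterministic tradeoff between value and stability when the restriction lists are seen $w$ steps ahead and the values arrive online. The analysis of ListMaxmin uses only the fact that $\nu$ is non-negative, so its guarantee also holds for any other non-negative objective of a single time step, such as the Nash welfare.

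We have not determined the optimal deterministic ratio for changing lists when $d\geq1$, which includes the case $d=w$ of~\cite{C21}. Theorems~\ref{thm:alg} and~\ref{thm:lower} apply there, but they do not match. Our lower bounds let the number of players grow, so better ratios may be possible for a fixed number of players. Finally, ListMaxmin optimizes value and bonus together, and our analysis does not cover the case in which only a $\rho$-approximation algorithm for the value is available.

\end{document}
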